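\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}

\title{Skewed marginals on the hypertorus:\\
how much skewness can a symmetry modulation carry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sine- and arctan-skewing multiply a symmetric density on the $d$-dimensional torus by one plus a sum of univariate odd functions. To keep this factor non-negative, the first scheme constrains its parameter and the second divides the sum by $d$. We ask how much of this loss is unavoidable when the additive formula only has to give the marginals of dimension at most $k$, and the joint density may be any symmetry modulation. For base densities that are symmetric in each angle separately, the smallest divisor that works for all values of the arctan-skewing parameter is $\sqrt{k(2d-k)}$, up to a factor $1+O(k^{-1/2})$ that is uniform in $d$. The smallest divisor is achieved by a scheme that does not depend on the base. For independent angles and arbitrary bounded odd skewing functions, we determine the constraint to the same accuracy. For chains with bounded nearest-neighbour interactions, we find its asymptotic form when $1\ll k\ll d$ and the variance of the sum is comparable to $d$ times the squared bound on its terms. The results rest on an inequality for low-degree functions of independent variables, which we derive from the Schwarz lemma.
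\end{abstract}

\noindent\textbf{Keywords:} Directional statistics; Marginal problem; Skewness; Symmetry modulation; Tail spaces; Toroidal data.

\section{Introduction}\label{sec:intro}

Many data sets are asymmetric, while many tractable distributions are symmetric. Symmetry modulation bridges this gap by replacing a symmetric density $f_0$ with
\begin{equation}\label{eq:mod}
f_0\,(1+W),\qquad W \text{ odd},\quad |W|\le 1.
\end{equation}
This function integrates to one without further normalization, and it can be sampled by randomly reflecting a draw from $f_0$. The construction underlies the skew-normal distribution \cite{Azz} and the general skew-symmetric family \cite{WBG}, and it was brought to the circle in \cite{UJ,AP}.

On the hypertorus $\T_d=[-\pi,\pi)^d$, the two main proposals take $W$ to be a sum of univariate functions. The sine-skewing of Ameijeiras-Alonso and Ley \cite{AL} uses $W=\sum_i\lambda_i\sin\theta_i$ with $\sum_i|\lambda_i|\le1$. The arctan-skewing of Ley and Loizidou \cite{LL} allows every $\lambda\in\R^d$ by using
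\begin{equation}\label{eq:arctan}
W=\frac1d\sum_{i=1}^d w_{\lambda_i}(\theta_i),\qquad
w_\lambda(\theta)=\frac2\pi\arctan\left(\frac{\lambda\sin\theta}{1+\sin^2\theta}\right).
\end{equation}
The Fisher information of these models and the associated tests for symmetry are studied in \cite{ALL,SLL,LL}.

Both schemes share one unit of amplitude among $d$ angles. Ley and Loizidou observe that, under a reflection condition on $f_0$, the marginals of their model have the form \eqref{eq:arctan} but keep the divisor $d$ \cite[Theorem~2]{LL}. Each univariate marginal then lies within total variation distance $1/(2d)$ of a symmetric density, however large $\lambda$ is. Yet circular skewness coefficients, correlation coefficients, Ramachandran plots and pairwise likelihoods involve only a few angles at a time. This suggests the following question.
\begin{quote}
\emph{If only the marginals of dimension at most $k$ have to follow the additive formula, how strongly can a symmetry modulation skew them?}
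\end{quote}

We give an answer with the sharp leading constant, as $k\to\infty$, in three settings. For bases that are symmetric in each angle separately, the best divisor in \eqref{eq:arctan} that works for all $\lambda$ is $\sqrt{k(2d-k)}\,(1+O(k^{-1/2}))$, uniformly in $d$. For independent angles and any bounded odd skewing functions, the constraint is given to the same accuracy by a one-dimensional minimization. For chains with bounded interactions and $1\ll k\ll d$, the constraint of sine-skewing becomes asymptotically an ellipsoid defined by the Fisher information, in the directions where the skewing function has variance of order $d\max_i\lambda_i^2$.

To our knowledge the question is new, but parts of it have counterparts in other fields. For independent variables, the case $k=1$ is a feasibility problem of the kind studied in mechanism design \cite{Bor,GNR}. For equally weighted random signs and $k\le2$, it is solved by the classical extremal property of the majority function \cite[Theorem~2.33]{OD}. For random signs and general $k$, it asks for the uniform distance from a Rademacher sum to the $k$-th tail space of the discrete cube. Oleszkiewicz \cite{Ole} found the corresponding $L^1$ distance up to universal constants, and Eskenazis and Zhang \cite{EZ} gave bounds for other norms and polynomials. Hypercontractivity \cite[Chapter~9]{OD} bounds the uniform distance by a multiple of $\sqrt{kd}$ for unit weights, but this argument loses the constant and does not apply to arbitrary functions of continuous variables. Finally, $\sqrt{k(2d-k)}$ is the asymptotic position, on the scale of the sum of signs, of the extreme zero of the Krawtchouk polynomial of degree $k/2$ \cite{MRRW}. Our lower bound for equally weighted signs is therefore classical in substance. The main new step is the matching upper bound, together with the extension of both bounds to arbitrary symmetric laws and weights.

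Section~\ref{sec:main} formulates the problem and states the results. Section~\ref{sec:model} describes the skewing scheme that comes out of them, and Section~\ref{sec:disc} discusses their limits. All proofs are collected in Section~\ref{sec:proofs}.

\section{Attainable marginals and their main properties}\label{sec:main}

\subsection{The problem}

Let $f_0$ be a density on $\T_d$ with $f_0(-\theta)=f_0(\theta)$. We put the center of symmetry at the origin. Expectations and norms refer to $\Theta\sim f_0$, and $\Theta_m$ is the subvector indexed by $m\subseteq\{1,\dots,d\}$. Let $s_1,\dots,s_d$ be bounded measurable odd functions on the circle and put
\[
S(\theta)=s_1(\theta_1)+\dots+s_d(\theta_d).
\]
For $1\le k\le d$, we call $S$ \emph{$k$-attainable} if some density \eqref{eq:mod} has the same marginals of dimension at most $k$ as the function $f_0(1+S)$, which may itself take negative values. This means that
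\begin{equation}\label{eq:match}
\E[W\mid\Theta_m]=\E[S\mid\Theta_m]\qquad\text{whenever }|m|\le k .
\end{equation}
We call $f_0$ \emph{reflection-symmetric} if it is unchanged when any single coordinate changes sign. This is the condition of \cite[Theorem~2]{LL}, imposed for all $m$. Under it, the prescribed marginals are $f_{0;m}(\theta_m)\{1+\sum_{i\in m}s_i(\theta_i)\}$, where $f_{0;m}$ is the density of $\Theta_m$.

Define
\[
D_k(S)=\inf\{\|W\|_\infty:\ W\text{ is odd and satisfies \eqref{eq:match}}\}.
\]
Let $\Pk_k$ be the space of finite sums of integrable functions that each depend on at most $k$ coordinates. We say that its elements have degree at most $k$. These definitions, and the following standard duality, apply to any symmetric law of $\Theta$, with or without a density.

\begin{proposition}\label{prop:dual}
The infimum defining $D_k(S)$ is attained, so $S$ is $k$-attainable if and only if $D_k(S)\le1$. Moreover,
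\begin{equation}\label{eq:dual}
D_k(S)=\sup_{p\in\Pk_k,\ p\ne0}\frac{\E[Sp]}{\E|p|}.
\end{equation}
\end{proposition}

The schemes of \cite{AL,LL} take $W=S$, which corresponds to $D_d(S)=\|S\|_\infty$.

\subsection{An inequality for functions of low degree}

In this subsection the coordinates $X_1,\dots,X_d$ are independent and take values in arbitrary measurable spaces. Let $s_i=s_i(X_i)$ be bounded with mean zero, and write $S=\sum_i s_i$ and $M_i=\operatorname{ess\,sup}s_i$. For $h,t>0$ define
\begin{equation}\label{eq:N}
\Lambda_i(h)=\min\left\{\ell\ge M_i-h:\ \E\,\frac{2h}{\ell+2h-s_i}\le1\right\},
\qquad
N_S(t)=\inf_{h>0}\left\{th+\sum_{i=1}^d\Lambda_i(h)\right\}.
\end{equation}
The value $\ell=M_i$ is admissible, and Jensen's inequality excludes $\ell<0$. Hence $0\le\Lambda_i\le M_i$. It follows that $N_S(t)\le\sum_iM_i$ and that $N_S(t)/t$ is non-increasing.

\begin{theorem}\label{thm:ineq}
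Let $X_1,\dots,X_d$ be independent, let $k\ge0$ be an integer and let $p\in\Pk_k$.
\begin{enumerate}
\item[(i)] If $\omega_i=\omega_i(X_i)\ge0$ are bounded and $\E[2/(1+\omega_i)]\le1$ for every $i$, then
\[
\E\bigl[\,|p|\,(\omega_1+\dots+\omega_d)\bigr]\ge(d-k)\,\E|p| .
\]
\item[(ii)] For $S$ as above, $\ \E|Sp|\le\max\{N_S(k+2),N_{-S}(k+2)\}\,\E|p|$.
\item[(iii)] If $|s_i|\le M$ for every $i$, then $N_{\pm S}(t)\le\min\{dM,\ \sqrt{2t\var S}+tM\}$ for all $t>0$.
\end{enumerate}
\end{theorem}

For $k\le d$ the constant in (i) cannot be improved. To see this, let the $X_i$ be uniform signs and $p=\prod_{i\le k}(1+X_i)$, take $\omega_i=\eta^{X_i}$ for $i\le k$ and $\omega_i=1$ otherwise, and let $\eta\downarrow0$.

Part (ii) restricts where the mass of $|p|$ can lie. It is a product-space counterpart of the results of Mhaskar and Saff \cite{MS} on weighted polynomials in one variable. The proof applies the Schwarz lemma to a holomorphic family of operators. Complex-analytic arguments of this kind have been used with the heat semigroup on the discrete cube \cite{MN,EI}. That semigroup does not contract $L^1$ at non-real values of the noise parameter, so we construct a different family which does.

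\subsection{Independent angles}

\begin{theorem}\label{thm:indep}
Let $\Theta_1,\dots,\Theta_d$ be independent with symmetric laws, and let $s_1,\dots,s_d$ be bounded and odd. For $5\le k\le d$,
\[
\left(1-\frac2{\sqrt k}\right)^2N_S(k)\ \le\ D_k(S)\ \le\ N_S(k+2)\ \le\ \left(1+\frac2k\right)N_S(k).
\]
The upper bounds hold for all $1\le k\le d$.
\end{theorem}

The factors do not depend on $d$, on the laws of the angles or on the functions $s_i$. Thus $N_S(k+2)\le1$ is always sufficient for $k$-attainability, and it is necessary up to a factor that tends to one with $k$.

As an example, consider sine-skewing of the uniform density. Since $\E[1/(y-\lambda\sin\Theta)]=(y^2-\lambda^2)^{-1/2}$ for $y>|\lambda|$, we get
\[
\Lambda_i(h)=\max\left\{\sqrt{\lambda_i^2+4h^2}-2h,\ |\lambda_i|-h\right\}.
\]
If all $|\lambda_i|$ equal $\lambda>0$, the two branches meet at $h=2\lambda/3$, where their slopes are $-2/5$ and $-1$. Minimizing over $h$ gives
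\[
N_S(k)=
\begin{cases}
\lambda\sqrt{k(d-k/4)}, & k\le 2d/5,\\[2pt]
\lambda\,(d+2k)/3, & 2d/5\le k\le d.
\end{cases}
\]
The constraint changes form at $k=2d/5$, and at $k=d$ it reduces to the usual $d\lambda\le1$.

\subsection{The best divisor for arctan-skewing}

Arctan-skewing has an unrestricted parameter, and its skewing function does not involve the base. Both features can be kept. Let $\varepsilon_1,\dots,\varepsilon_d$ be independent uniform signs, which we may view as the sines of independent angles equal to $\pm\pi/2$.

\begin{theorem}\label{thm:arctan}
Let $f_0$ be a reflection-symmetric density, $1\le k\le d$ and $c\in[0,\infty)^d$. The following are equivalent.
\begin{enumerate}
\item[(a)] The function $\sum_ic_iw_{\lambda_i}(\theta_i)$ is $k$-attainable for every $\lambda\in\R^d$.
\item[(b)] $D_k(\sum_ic_i\varepsilon_i)\le1$.
\item[(c)] There is an odd multilinear polynomial $F$ with $|F|\le1$ on $[-1,1]^d$ such that $F(x)-\sum_ic_ix_i$ contains only monomials of degree larger than $k$.
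\end{enumerate}
In that case $W=F(w_{\lambda_1}(\theta_1),\dots,w_{\lambda_d}(\theta_d))$ gives the required marginals. The smallest number $\delta=\delta(d,k)$ for which these conditions hold with $c_1=\dots=c_d=1/\delta$ satisfies
\begin{equation}\label{eq:delta}
\left(1-\frac2{\sqrt k}\right)^2\sqrt{k(2d-k)}\ \le\ \delta(d,k)\ \le\ \sqrt{(k+2)(2d-k)},
\end{equation}
where the lower bound requires $k\ge5$.
\end{theorem}

For instance, with $d=200$ angles and all marginals of dimension at most ten prescribed, the divisor $200$ can be replaced by $69$. If $d\to\infty$ and $k/d\to\tau\in(0,1]$, then $\delta(d,k)/d\to\sqrt{\tau(2-\tau)}$. So the divisor $d$ is asymptotically optimal only when $k/d\to1$. For $k\le2$, the extremal property of majority recalled in the Introduction gives the exact value
\begin{equation}\label{eq:maj}
\delta(d,k)=\frac{d}{\E|\varepsilon_1+\dots+\varepsilon_d|}\sim\sqrt{\frac{\pi d}{2}} .
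\end{equation}

One may also ask whether the $k$-dimensional marginals can be exactly the $k$-variate model of \cite{LL}, with its own divisor $k$.

\begin{proposition}\label{prop:exact}
For $1\le k\le d$ we have $\delta(d,k)\ge k$. Equality holds if and only if $d=k$, or $k$ is even and $d=k+1$.
\end{proposition}

\subsection{Dependent angles}

Reflection symmetry forces the sines of different angles to be uncorrelated. To allow correlation, we consider chains
\begin{equation}\label{eq:chain}
f_0(\theta)\propto\prod_{i=1}^df_i(\theta_i)\prod_{i=1}^{d-1}\psi_i(\theta_i,\theta_{i+1}),
\qquad A^{-1}\le\psi_i\le A,
\end{equation}
where the $f_i$ are symmetric circular densities and $\psi_i(-x,-y)=\psi_i(x,y)$. These include the nearest-neighbour versions of the Sine and Cosine models \cite{SHD,MTS}, with arbitrary concentrations and bounded interaction parameters.

\begin{theorem}\label{thm:chain}
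For every $A\ge1$ and $\eta>0$ there is $K=K(A,\eta)$ with the following property. If $f_0$ has the form \eqref{eq:chain}, the $s_i$ are odd with $|s_i|\le M$, and $K\le k\le d/K$, then
\[
\left|D_k(S)-\sqrt{2k\var S}\right|\le\eta M\sqrt{kd}.
\]
\end{theorem}

For sine-skewing, $\var S=\lambda^\intercal\Gamma\lambda$, where $\Gamma_{ij}=\E[\sin\Theta_i\sin\Theta_j]$ is the skewness block of the Fisher information matrix at symmetry \cite{ALL}. Fix $A$, let $k\to\infty$ and $d/k\to\infty$, and consider directions in which $\lambda^\intercal\Gamma\lambda/(d\max_i\lambda_i^2)$ stays away from zero. In these directions the boundary of the $k$-attainable set satisfies
\[
\lambda^\intercal\Gamma\lambda=\frac{1+o(1)}{2k}.
\]

\section{The resulting skewing scheme}\label{sec:model}

Let $F$ be the polynomial of Theorem~\ref{thm:arctan} for $c_i=1/\delta(d,k)$. With a location parameter $\mu$ restored, it yields the model
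\begin{equation}\label{eq:model}
f_0(\theta-\mu)\,\bigl\{1+F\bigl(w_{\lambda_1}(\theta_1-\mu_1),\dots,w_{\lambda_d}(\theta_d-\mu_d)\bigr)\bigr\},
\qquad\lambda\in\R^d .
\end{equation}
By averaging over permutations we may take $F$ symmetric. Its values on $\{-1,1\}^d$ are then an odd function of $\sum_ix_i$, so $F$ can be found by a linear program with $O(d)$ variables. For $k\le2$, it is the multilinear extension of $\sign(\sum_ix_i)$.

The case $d=3$, $k=2$ is particularly simple. Writing $w_i=w_{\lambda_i}(\theta_i-\mu_i)$, the model is
\[
f_0(\theta-\mu)\left\{1+\tfrac12\,(w_1+w_2+w_3-w_1w_2w_3)\right\}.
\]
For a reflection-symmetric base, its three bivariate marginals are exactly the bivariate arctan-skewed densities of \cite{LL}. Each angle has amplitude $1/2$, compared with $1/3$ in \eqref{eq:arctan}.

Reflection symmetry is needed only for the formula for the marginals. For any symmetric $f_0$, \eqref{eq:model} is a symmetry modulation, so it is a density and the reflection sampler of \cite{WBG} applies. At $\lambda=0$, its location scores are those of arctan-skewing, and its skewness scores are those of arctan-skewing multiplied by $d/\delta(d,k)$. The two Fisher information matrices at symmetry are therefore singular for the same bases.

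\section{Discussion}\label{sec:disc}

For reflection-symmetric bases, the factor $1/d$ in arctan-skewing has two sources. Symmetry modulation itself limits the common amplitude to order $d^{-1/2}$, as \eqref{eq:maj} shows. The remaining loss comes from requiring additive marginals of high dimension, and \eqref{eq:delta} quantifies it.

Our bounds are sharp to leading order as $k\to\infty$. For small $k$ the upper bounds remain valid, but we do not determine $D_k$ exactly, and we do not know the best order of the relative error. The optimal functions $W$ behind Theorems~\ref{thm:indep} and~\ref{thm:chain} come from duality. They may depend on the base, and we make no claim about their smoothness. Some restriction on dependence is needed for any gain: if all angles coincide almost surely, then $D_1(S)=\|S\|_\infty$. It would be useful to have an analogue of Theorem~\ref{thm:indep} for correlated bases when $k$ is proportional to $d$.

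\section{Technical details}\label{sec:proofs}

\begin{proof}[\rm\textbf{Proof of Proposition~\ref{prop:dual}}]
For bounded $W$, condition \eqref{eq:match} says that $\E[Wp]=\E[Sp]$ for all $p\in\Pk_k$. Hence $\|W\|_\infty$ is at least the supremum in \eqref{eq:dual}. Conversely, the Hahn--Banach theorem extends $p\mapsto\E[Sp]$ from $\Pk_k$ to $L^1$ with the same norm. The extension is represented by some $W_0\in L^\infty$ satisfying \eqref{eq:match}. Since $S$ is odd and the law of $\Theta$ is symmetric, $-W_0(-\theta)$ satisfies \eqref{eq:match} too. The average of these two functions is odd and has norm at most $\|W_0\|_\infty$.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:ineq}}]
(i) We may assume $k<d$. By adding a small constant to each $\omega_i$, and letting it tend to zero at the end, we may assume that the $\omega_i$ are bounded away from zero. Multiplying $\omega_i$ by a constant in $(0,1]$ only strengthens the conclusion, so we may also assume $\E[2/(1+\omega_i)]=1$. Then
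\[
b_i=\frac{1-\omega_i}{1+\omega_i}\qquad\text{satisfies}\qquad \E b_i=0,\quad\|b_i\|_\infty<1 .
\]
Let $b_i^+$ and $b_i^-$ be its positive and negative parts, and put
\[
\phi_i(\zeta)=\frac{\zeta+b_i}{1+b_i\zeta},\qquad
\alpha_i=\frac{b_i^-}{(1-b_i)^2},\qquad
\nu_i=\frac{b_i^+}{\E b_i^+},
\]
with $\nu_i=1$ if $b_i=0$ almost surely. We have $0\le\alpha_i\le1/4$, because $(1+x)^2\ge4x$. Writing $\E_i$ for integration over $X_i$ alone, define operators on complex $L^1$ of the product space by
\[
K_i(\zeta)g=\bigl\{\phi_i(\zeta)+\alpha_i(1-\phi_i(\zeta))^2\bigr\}\,g
-\nu_i\,\E_i\bigl[\alpha_i(1-\phi_i(\zeta))^2g\bigr].
\]
They are holomorphic in $\zeta$ on a neighbourhood of the closed unit disc, and they have three properties.

First, $K_i(\zeta)$ is a contraction when $|\zeta|=1$. Indeed, then $|\phi_i|=1$, so $(1-\phi_i)^2=-\phi_i|1-\phi_i|^2$. With $\gamma=\alpha_i|1-\phi_i|^2\in[0,1]$ this gives
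\[
K_i(\zeta)g=\phi_i(1-\gamma)g+\nu_i\,\E_i[\phi_i\gamma g],
\qquad
\|K_i(\zeta)g\|_1\le\E[(1-\gamma)|g|]+\E[\gamma|g|]=\|g\|_1 .
\]
Second, $K_i(0)$ annihilates constants. Since $\E b_i^-=\E b_i^+$,
\[
K_i(0)1=b_i+b_i^--\nu_i\,\E b_i^-=0 .
\]
Third, $\phi_i(1)=1$ and $\phi_i'(1)=\omega_i$. Hence $K_i(1-\eta)=\mathrm{Id}-\eta\,\omega_i+O(\eta^2)$ in operator norm, where $\omega_i$ acts by multiplication.

Let $K(\zeta)=K_1(\zeta)\cdots K_d(\zeta)$. The factors act on different coordinates and commute. If $g$ depends only on $X_m$, then
\[
K(\zeta)g=\Bigl(\prod_{i\in m}K_i(\zeta)\,g\Bigr)\cdot\prod_{i\notin m}\bigl(K_i(\zeta)1\bigr).
\]
Each factor $K_i(\zeta)1$ is $O(|\zeta|)$ in $L^\infty$. Therefore $K(\zeta)p$ vanishes at the origin to order at least $d-k$. The maximum principle, applied to the $L^1$-valued holomorphic function $\zeta^{-(d-k)}K(\zeta)p$, yields
\[
\|K(\zeta)p\|_1\le|\zeta|^{d-k}\|p\|_1\qquad(|\zeta|\le1).
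\]
At $\zeta=1-\eta$ with $\eta\downarrow0$, the left side is $\E|p|-\eta\,\E[|p|\sum_i\omega_i]+O(\eta^2)$ and the right side is $\E|p|-\eta(d-k)\E|p|+O(\eta^2)$. This proves (i).

(ii) For $h>0$, the functions $\omega_i=(\Lambda_i(h)+h-s_i)/h$ satisfy the hypotheses of (i) by \eqref{eq:N}. The conclusion of (i) becomes $\E[S|p|]\le\{kh+\sum_i\Lambda_i(h)\}\E|p|$. Hence
\begin{equation}\label{eq:first}
\E[S|p|]\le N_S(k)\,\E|p| .
\end{equation}
Let $N>\max\{N_S(k+2),N_{-S}(k+2)\}$. Apply \eqref{eq:first} to $S$ and $(N+S)^2p\in\Pk_{k+2}$, and then to $-S$ and $(N-S)^2p\in\Pk_{k+2}$. This gives
\[
\E[(N-S)(N+S)^2|p|]\ge0,\qquad \E[(N+S)(N-S)^2|p|]\ge0 .
\]
Their sum is $2N\,\E[(N^2-S^2)|p|]\ge0$. By the Cauchy--Schwarz inequality,
$(\E|Sp|)^2\le\E[S^2|p|]\,\E|p|\le N^2(\E|p|)^2$, and (ii) follows.

(iii) It suffices to treat $S$, and the bound $dM$ was noted after \eqref{eq:N}. Assume $V=\var S>0$, since otherwise $N_S=0$. Put $h=M+\sqrt{V/(2t)}$, $\ell_i=\E s_i^2/(2h-M)$ and $y=\ell_i+2h$. From
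\[
\frac1{y-s_i}=\frac1y+\frac{s_i}{y^2}+\frac{s_i^2}{y^2(y-s_i)}
\]
we obtain $\E[2h/(y-s_i)]\le2h/y+2h\ell_i/y^2\le1$. Also $\ell_i\ge0\ge M_i-h$. Thus $\Lambda_i(h)\le\ell_i$, and
$N_S(t)\le th+V/(2h-M)\le tM+\sqrt{2tV}$.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:indep}}]
Each $s_i$ has a symmetric law, so $N_{-S}=N_S$. The upper bounds follow from Proposition~\ref{prop:dual}, Theorem~\ref{thm:ineq}(ii) and the monotonicity of $N_S(t)/t$.

For the lower bound we construct a test function in \eqref{eq:dual}. Coordinates with $s_i=0$ almost surely have $\Lambda_i=0$ and can be discarded. If at most $k$ coordinates remain, then \eqref{eq:dual} gives $D_k(S)=\sum_iM_i\ge N_S(k)$. So assume that all $M_i>0$ and $k<d$, and put $t=k-2\sqrt k\in(0,d)$.

\emph{Step 1: the minimizing $h$.}
The function $G_i(\ell,h)=\E[2h/(\ell+2h-s_i)]$ is smooth on $\{h>0,\ \ell>M_i-2h\}$, with negative derivative in $\ell$. At a given $h$, call $i$ \emph{frozen} if $\Lambda_i=M_i-h$, and \emph{tilted} if $G_i(\Lambda_i,h)=1$. Every index has at least one of these two types. For a tilted index put
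\[
g_i=\frac{2h}{\Lambda_i+2h-s_i},\qquad r_i=1-\frac1{\E g_i^2}.
\]
Since $\E g_i=1$ and $0<g_i\le2$, we have $0\le r_i\le1/2$. The implicit function theorem gives a smooth local solution $\ell_i(\cdot)$ of $G_i=1$, with derivative $-2r_i$ at $h$. Near $h$, the function $\Lambda_i$ is the maximum of this solution and the linear branch $M_i-h$. If $i$ is not tilted, $\Lambda_i$ equals the linear branch nearby.

In particular, $\Phi(h)=th+\sum_i\Lambda_i(h)$ is continuous and has one-sided derivatives. By convexity, $G_i$ can only increase when $s_i$ is replaced by $M_i\varepsilon_i$. Solving a quadratic equation shows that
\begin{equation}\label{eq:sign}
s_i=M_i\varepsilon_i\quad\Longrightarrow\quad\Lambda_i(h)=\sqrt{M_i^2+h^2}-h .
\end{equation}
In general, therefore, $M_i-h\le\Lambda_i(h)\le\sqrt{M_i^2+h^2}-h$. It follows that $\Phi(h)=\sum_iM_i-(d-t)h+O(h^2)$ as $h\downarrow0$. Since also $\Phi(h)\ge th$, the infimum of $\Phi$ is attained at some $h>0$, which we now fix.

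Consider the partitions of $\{1,\dots,d\}$ into a set $J$ of frozen indices and a set $I$ of tilted indices, and let $T(J)=|J|+2\sum_{i\in I}r_i$. The left derivative of $\Phi$ is $t-T(J)$ for the largest possible $J$, and it is non-positive. The right derivative is $t-T(J)$ for the smallest possible $J$, and it is non-negative. Moving one index from $I$ to $J$ increases $T$ by $1-2r_i\in[0,1]$. Hence some partition satisfies
\begin{equation}\label{eq:budget}
t\le j+2\beta\le t+1,\qquad\text{where } j=|J|,\quad\beta=\sum_{i\in I}r_i .
\end{equation}
For this partition, with $\Lambda_I=\sum_{i\in I}\Lambda_i$,
\begin{equation}\label{eq:value}
N_S(t)=th+\sum_{i\in J}(M_i-h)+\Lambda_I\le\sum_{i\in J}M_i+\Lambda_I+2h\beta .
\end{equation}

\emph{Step 2: the test function.}
For $i\in I$ let $u_i=g_i-1$. Then $\E u_i=0$, $\E u_i^2=r_i/(1-r_i)$ and $s_ig_i=\Lambda_ig_i+2hu_i$. Multiplying the last identity by $1$ and by $u_i$, and taking expectations, gives
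\begin{equation}\label{eq:mom}
\E[s_iu_i]=\Lambda_i,\qquad
\E[s_iu_i^2]=(\Lambda_i+2h)\frac{r_i}{1-r_i}-\Lambda_i .
\end{equation}
For small $\eta>0$ define
\[
a(n)=\left(\frac{k-j+1}2-n\right)^{+},\qquad
q=\prod_{i\in I}(1-r_i)^{1/2}\sum_{U\subseteq I}a(|U|)\prod_{i\in U}u_i,\qquad
p=q^2\prod_{i\in J}\mathbf 1\{s_i>M_i-\eta\}.
\]
For integers $n$, $a(n)>0$ implies $2n\le k-j$. Thus $p\in\Pk_k$.

Let $B_i$, $i\in I$, be auxiliary independent Bernoulli variables with means $r_i$, and let $B=\sum_iB_i$. The products $\prod_{i\in U}u_i$ are orthogonal, so $\E q^2=\E a(B)^2$. Fix $i\in I$ and write $a_0=a(B-B_i)$ and $a_1=a(B-B_i+1)$. Orthogonality in the other coordinates, together with $\E s_i=0$ and \eqref{eq:mom}, gives
\begin{align*}
\E[s_iq^2]
&=(1-r_i)\bigl\{2\,\E[a_0a_1]\,\E[s_iu_i]+\E[a_1^2]\,\E[s_iu_i^2]\bigr\}\\
&=\Lambda_i\bigl\{\E a(B)^2-(1-r_i)\E(a_1-a_0)^2\bigr\}+2hr_i\,\E a_1^2 .
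\end{align*}
This identity is a discrete form of the IMS localization formula \cite{CFKS}.

We have $|a_1-a_0|\le1$. Also $a_1\ge(a(B)-1)^+$, so $a_1^2\ge a(B)^2-2a(B)$. By \eqref{eq:budget},
\[
\E a(B)\ge\frac{k+1-j-2\beta}2\ge\frac{k-t}2=\sqrt k,
\qquad\text{and hence}\qquad
\E a(B)^2\ge\sqrt k\,\E a(B)\ge k .
\]
Consequently
\[
\frac{\E[s_iq^2]}{\E q^2}\ge\Lambda_i\left(1-\frac1k\right)+2hr_i\left(1-\frac2{\sqrt k}\right).
\]
By independence, the left side equals $\E[s_ip]/\E p$. For $i\in J$ we have $\E[s_ip]/\E p\ge M_i-\eta$. Summing over all indices, letting $\eta\downarrow0$ and using \eqref{eq:value}, we obtain
\[
D_k(S)\ge\left(1-\frac2{\sqrt k}\right)N_S(t)
\ge\left(1-\frac2{\sqrt k}\right)\frac tk\,N_S(k)
=\left(1-\frac2{\sqrt k}\right)^2N_S(k). \qedhere
\]
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:arctan}}]
Assume (a). By reflection symmetry, the variables $\varepsilon_i=\sign(\sin\Theta_i)$ are independent uniform signs. Let $p$ be a function of these signs of degree at most $k$. Proposition~\ref{prop:dual} gives $\E[p\sum_ic_iw_{\lambda_i}(\Theta_i)]\le\E|p|$ for every $\lambda$. As $\lambda_i\to+\infty$, $w_{\lambda_i}(\Theta_i)\to\varepsilon_i$ almost surely and boundedly. Thus $\E[p\sum_ic_i\varepsilon_i]\le\E|p|$, which gives (b).

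Assume (b), and let $F$ be the multilinear extension of an optimal $W$ on $\{-1,1\}^d$. It is odd, and by \eqref{eq:match} its coefficients of degree at most $k$ are those of $\sum_ic_ix_i$. A multilinear polynomial attains its extreme values on $[-1,1]^d$ at vertices, so (c) holds.

Assume (c). The function $W$ in the statement is odd and bounded by one. If $|m|\le k$, every monomial of degree larger than $k$ contains a factor $w_{\lambda_i}(\theta_i)$ with $i\notin m$. Reflecting $\theta_i$ shows that this monomial has conditional expectation zero given $\Theta_m$. So \eqref{eq:match} holds, which gives (a).

It follows that $\delta(d,k)=D_k(S)$ for $S=\sum_i\varepsilon_i$. By \eqref{eq:sign},
\[
N_S(t)=\inf_{h>0}\left\{d\sqrt{1+h^2}-(d-t)h\right\}=
\begin{cases}\sqrt{t(2d-t)},&t\le d,\\ d,&t\ge d.\end{cases}
\]
In both cases $N_S(k+2)\le\sqrt{(k+2)(2d-k)}$ for $k\le d$. Theorem~\ref{thm:indep} now gives \eqref{eq:delta}.
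\end{proof}

\begin{proof}[\rm\textbf{Proof of \eqref{eq:maj} and Proposition~\ref{prop:exact}}]
We work on $\{-1,1\}^d$ with $S=\sum_ix_i$ and $\chi=\prod_ix_i$. Taking $p=S$ in \eqref{eq:dual} gives $\delta(d,k)\ge d/\E|S|$. The function $(d/\E|S|)\sign S$ is odd and has linear part $S$, so it attains this bound when $k\le2$. This proves \eqref{eq:maj}.

Clearly $\delta(k,k)=k$. Setting $x_d=0$ in condition (c) of Theorem~\ref{thm:arctan} shows that $\delta(d,k)$ is non-decreasing in $d$. It remains to examine three cases.

If $k$ is odd and $d=k+1$, the only monomial of degree larger than $k$ is $\chi$, which is even. Hence $W=S$ and $\delta(d,k)=k+1$.

If $k$ is even and $d=k+1$, then $W=S-\chi$ is odd and satisfies \eqref{eq:match}. It equals $\pm k$ when $S=\pm d$, and otherwise $|W|\le(d-2)+1=k$. Hence $\delta(d,k)=k$.

If $k$ is even and $d=k+2$, averaging over permutations shows that an optimal $W$ can be taken of the form $S(1+a\chi)$ with $a\in\R$. The bound $W\le k$ forces $a<0$ at the point $(1,\dots,1)$, and $a\ge0$ at $(-1,1,\dots,1)$. Hence $\delta(d,k)>k$.
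\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem~\ref{thm:chain}}]
We may take $M=1$. Write $\sigma^2=\var S$, and let $C$ denote constants that depend only on $A$. It suffices to prove that $D_k(S)=\sqrt{2k}\,\sigma+o(\sqrt{kd})$ along every sequence of instances with $k\to\infty$ and $d/k\to\infty$.

\emph{Step 1: boundary effects.}
For an interval $I$ of indices, let $S_I=\sum_{i\in I}s_i$, and let $\bar S_I$ and $\sigma_I$ be its conditional mean and standard deviation given $\Theta_{I^c}$. The conditional law of $\Theta_I$ is that of a Markov chain, and it depends only on the at most two angles adjacent to $I$. Starting from the left adjacent angle, its transition densities have the form
\[
\frac{\psi_i(x,y)\gamma_i(y)}{\int\psi_i(x,y')\gamma_i(y')\,\mathrm dy'}
\ \ge\ A^{-2}\,\frac{\gamma_i(y)}{\int\gamma_i(y')\,\mathrm dy'},
\]
where $\gamma_i$ depends neither on $x$ nor on the left adjacent angle. Two such chains with different left adjacent angles can therefore be coupled so that they meet with probability at least $A^{-2}$ at each step, and then stay together. Their values of $S_I$ differ by at most twice a geometric variable, hence by at most $C$ in $L^2$. The same argument applies from the right. So $\bar S_I$ and $\sigma_I$ vary by at most $C$ as the adjacent angles vary. Since $\E S_I=0$ by symmetry, $|\bar S_I|\le C$.

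\emph{Step 2: a dyadic decomposition.}
For $l\ge0$ let $\G_l$ be generated by the $\Theta_i$ with $2^l\mid i$, and let $R_l=\E[S\mid\G_l]$. Then $R_0=S$, and $R_l=0$ when $2^l>d$. Call the maximal intervals of indices not divisible by $2^l$ the $l$-blocks. They are conditionally independent given $\G_l$, and there are at most $3d\,2^{-l}$ of them when $2^{l-1}\le d$. For $l\ge1$,
\[
R_{l-1}-R_l=\sum_{l\text{-blocks }I}\bigl(\E[S_I\mid\G_{l-1}]-\bar S_I\bigr).
\]
Given $\G_l$, each summand is a function of its own block with mean zero. It is bounded by $C$, because an $l$-block consists of at most two $(l-1)$-blocks and at most one further index.

Given $\G_l$, any $p\in\Pk_k$ has degree at most $k$ as a function of the blocks. We apply Theorem~\ref{thm:ineq}(ii) and (iii) conditionally. For $b$ summands bounded by $C$, part (iii) gives the bound $C(1+\sqrt2)\sqrt{tb}$, since $\min\{b,t\}\le\sqrt{tb}$. Together with Hoeffding's lemma, this yields
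\[
\E|(R_{l-1}-R_l)p|\le C\sqrt{kd\,2^{-l}}\,\E|p|,\qquad
\E\bigl[e^{u(R_{l-1}-R_l)}\mid\G_l\bigr]\le e^{Cu^2d\,2^{-l}}\quad(u\in\R).
\]
Let $L=2^{l_0}\le d$ and $R=R_{l_0}$. Summing the first bound over $l>l_0$, and iterating the second, we obtain
\begin{equation}\label{eq:R}
\E|Rp|\le C\sqrt{kd/L}\,\E|p|,\qquad
1\le\E e^{uR}\le e^{Cu^2d/L},\qquad
\E R^2\le Cd/L .
\end{equation}
Taking $L=1$ shows that $\sigma^2\le Cd$.

From now on let $L$ be the largest power of two not exceeding $(d/k)^{1/3}$, so that $L\to\infty$ and $L\sqrt{k/d}\to0$. Given $\G_{l_0}$, the variable $S-R$ is the sum over the $l_0$-blocks of the independent centered variables $S_I-\bar S_I$. These are bounded by $2L$ and have total variance $V=\sum_I\sigma_I^2$. By Step~1 and the triangle inequality, $\sqrt V$ varies by at most $C\sqrt{d/L}$. Since $\E V=\sigma^2-\E R^2$, it follows that
\begin{equation}\label{eq:V}
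|\sqrt V-\sigma|\le C\sqrt{d/L}\qquad\text{almost surely}.
\end{equation}

\emph{Step 3: the upper bound.}
Apply Theorem~\ref{thm:ineq}(ii) and (iii) conditionally to $S-R$, and use \eqref{eq:dual}, \eqref{eq:R} and \eqref{eq:V}. This gives
\[
D_k(S)\le\sqrt{2(k+2)}\,\bigl(\sigma+C\sqrt{d/L}\bigr)+2L(k+2)+C\sqrt{kd/L}
=\sqrt{2k}\,\sigma+o(\sqrt{kd}).
\]

\emph{Step 4: the lower bound.}
By passing to a subsequence we may assume that $\sigma^2/d$ converges. If the limit is zero, there is nothing to prove. Otherwise let $Z=S/\sigma$ and $n=\lfloor k/2\rfloor$. For bounded $t$ and $u=t\sqrt n/\sigma$ we have $uL\to0$. Expanding the cumulant generating function of each block gives
\[
\log\E[e^{u(S-R)}\mid\G_{l_0}]=\tfrac12u^2V\{1+O(|u|L)\}.
\]
With \eqref{eq:R} and \eqref{eq:V}, this shows that
\begin{equation}\label{eq:mgf}
\varphi_n(t):=\frac1n\log\E e^{t\sqrt nZ}\longrightarrow\frac{t^2}2
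\qquad\text{uniformly for bounded }t .
\end{equation}

For complex $z$ let $H(z)=\exp(z\sqrt nZ-nz^2/2)$. Fix $\rho\in(0,1)$, and let $q$ be the Taylor polynomial of $H$ of order $n$ at the origin, evaluated at $z=\rho$. It is a polynomial in $S$ of degree at most $n$, so $q^2\in\Pk_k$. If $|z|=1$ and $\xi=\operatorname{Re}z$, then $|H(z)|=\exp(\xi\sqrt nZ-n\xi^2+n/2)$. By \eqref{eq:mgf} and $1+|Z|\le e^Z+e^{-Z}$, we have
$\|(1+|Z|)H(z)\|_2\le e^{n/2+o(n)}$ uniformly on the unit circle. Cauchy's estimates and \eqref{eq:mgf} now give
\[
\bigl\|(1+|Z|)(H(\rho)-q)\bigr\|_2\le\frac{\rho^{n+1}}{1-\rho}\,e^{n/2+o(n)},
\qquad
\|H(\rho)\|_2=e^{n\rho^2/2+o(n)} .
\]
Since $\log\rho+1/2<\rho^2/2$, the first quantity is exponentially smaller than the second. The functions $\varphi_n$ are convex, so \eqref{eq:mgf} implies $\varphi_n'(2\rho)\to2\rho$. Therefore
\[
\frac{\E[Zq^2]}{\E q^2}
=\frac{\E[ZH(\rho)^2]}{\E H(\rho)^2}+o(1)
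=\sqrt n\,\varphi_n'(2\rho)+o(1)
=(\rho+o(1))\sqrt{2k}.
\]
By \eqref{eq:dual}, $D_k(S)\ge(\rho+o(1))\sqrt{2k}\,\sigma$. Letting $\rho\uparrow1$ completes the proof.
\end{proof}

\end{document}
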